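\documentclass[11pt]{article}
\usepackage[a4paper, total={17cm, 25cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{defi}[theorem]{\bf Definition}
\newtheorem{cond}[theorem]{\bf Condition}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\title{The Limiting Convergence Rate of Push-Sum with Packet Drops on Random Regular Networks of Fixed Degree, for Almost Every Packet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

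\begin{document}
\maketitle

\begin{abstract}
We determine the large network limit of the almost sure convergence rate of asynchronous push-sum with running sums on random directed networks of fixed in- and out-degree $d\geq2$. Without packet drops the result holds for every packet size $s\in(0,1)$. With drops it holds for almost every $s$, and for every rational $s$ other than $1/2,1/3,\dots$ The limit is given by a variational formula on the $d$-ary tree. Under the same restriction on $s$, no sequence of $d$-regular networks whose small subgraphs are nearly forests is asymptotically faster. Without drops the formula is explicit, and gives $(d-1)/(4d)$ at $s=1/2$. The limit is continuous at positive drop rates, and we characterize when it jumps at drop rate zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many distributed algorithms need the average of values held by the nodes of a network. When links are directed and nodes are not synchronized, the standard tool is the \emph{push-sum} protocol of Kempe, Dobra and Gehrke \cite{KDG}, generalized by Bénézit et al.\ \cite{BBTTV} and also known as \emph{ratio consensus}. Hadjicostis et al.\ \cite{HVD} made it robust to packet drops by transmitting \emph{running sums}.

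Gerencsér and Gerencsér \cite{GG} identified the almost sure rate of ratio consensus with the gap between two Lyapunov exponents. Gerencsér and Szemerédi \cite{GS} extended this to column-allowable matrices, which cover running sums. They then asked how the rate depends on the packet size and on the drop rate. Based on simulations with out-degree $10$, they conjectured that it is continuous in each parameter on $(0,1)$ and monotone near zero. Lyapunov exponents are hard to compute in general \cite{TB}, and the second moment bounds of \cite{ICH,G,GK} estimate the rate from one side only.

Here we compute the rate as a function of both parameters, in the limit of large regular networks of fixed degree. The answer is expressed through the moments of order $q\in[1,2]$ of the protocol on a tree. Without drops the relevant order is $q=2$, and we obtain a closed formula. With drops the relevant order can be smaller, and an arbitrarily small drop rate can slow the protocol down by a constant factor.

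The closest results we know on sparse graphs concern the symmetric averaging process on random regular graphs. Caputo, Quattropani and Sau \cite{CQS} found its $L^2$ cutoff time, and Yao and Zhang \cite{YZ} its $L^1$ cutoff time. These describe $O(\log p)$ updates per node on $p$ nodes. For a Lyapunov exponent, time tends to infinity first, so one has to control cancellations in a signed vector that has gone around the network arbitrarily many times. With drops the matrices are also singular. A single rare product can then make the exponent $-\infty$, a phenomenon studied by Duarte et al.\ \cite{DDGK}.

The form of our answer comes from directed polymers on trees \cite{DS,DES}. Cook and Derrida \cite{CD} used these to predict Lyapunov exponents of sparse matrices whose pattern is resampled at every step. The use of fractional moments is borrowed from that theory. The idea of following a fixed number of large coordinates is borrowed from the selection models that go back to Brunet and Derrida \cite{BD}.

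The rest of Section \ref{sec:intro} contains the model and the results. Section \ref{sec:tree} treats the protocol on the tree, and Section \ref{sec:bounds} proves matching bounds on the rate. Section \ref{sec:cancel} supplies the arithmetic estimate that handles singular matrices. Section \ref{sec:param} studies the limit as a function of the parameters, and Section \ref{sec:concl} concludes.

\subsection{Push-sum protocol with running sums}

Fix $d\geq2$, a \emph{packet size} $s\in(0,1)$ and a \emph{drop rate} $r\in[0,1)$. A \emph{$d$-regular network} is a directed graph $G=(V,E)$ without loops or parallel edges in which all in- and out-degrees are $d$. We write $p=\abs V$. Cycles, forests, distances and balls refer to the underlying undirected multigraph, so two opposite edges form a cycle.

Each edge carries a buffer, which holds the amount sent along it and not yet received. As in \cite{GS}, the elements of $V$ are \emph{real nodes} and the buffers are \emph{virtual nodes}. We call both \emph{sites}, and $\delta_z$ is the unit vector of the site $z\in V\cup E$. A dropped and a successful transmission along $e=(i,j)$ act on $x\in\bbR^{V\cup E}$ by
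$$D_ex=x+sx_i(\delta_e-\delta_i),\qquad S_ex=x+sx_i(\delta_j-\delta_i)+x_e(\delta_j-\delta_e).$$
At each step, independently, an edge $e$ is chosen uniformly, and $A_n$ equals $D_e$ with probability $r$ and $S_e$ otherwise. We put $M_n=A_n\cdots A_1$. If $r=0$, the virtual nodes are omitted. The protocol applies $M_n$ to a value vector and to a weight vector, and each real node reports the ratio of its two coordinates.

The matrices are column stochastic. Hence the first Lyapunov exponent is $0$, and the second is the almost sure limit
$$\lambda_2=\lim_{n\to\infty}\frac1n\log\norm{M_n|_H},\qquad H=\{x:\1^\top x=0\}.$$
By \cite[Theorems 1.10 and 1.11]{GS}, on a strongly connected network this is the exponent with which the errors of the ratios decay for generic initial data. We measure time in units of $p$ steps, and call
$$\gamma(G)=-p\lambda_2$$
the \emph{convergence rate}.

\subsection{Definitions and conditions}

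We consider sequences $(G_p)$ of $d$-regular networks, where $p\to\infty$ possibly along a subsequence.

\begin{cond}\label{cond:sparse}
For every $\eta>0$ there is $K_\eta$ such that, for all large $p$, every subgraph of $G_p$ with $v\leq\sqrt p$ nodes can be turned into a forest by deleting at most $\eta v+K_\eta$ edges.
\end{cond}

\begin{cond}\label{cond:exp}
Let $P$ be the column stochastic matrix of the simple random walk on $G_p$. There is a constant $B$ such that, for every $k\geq0$,
$$\limsup_{p\to\infty}\norm*{P^k-\tfrac1p\1\1^\top}_2\leq B(k+1)^Bd^{-k/2}.$$
\end{cond}

The \emph{random $d$-regular network} has the edges $(i,\sigma_a(i))$, where $\sigma_1,\dots,\sigma_d$ are independent uniform permutations of $V$, conditioned to produce no loops or parallel edges.

\begin{defi}
The packet size $s$ is \emph{tame} if the following hold.
\begin{enumerate}
\item[(i)] The number $1/s$ is not an algebraic integer.
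\item[(ii)] There is $C$ such that $\abs{f(s)}\geq\exp(-Cn^C)$ for every $n\geq1$ and every integer polynomial $f$ with $f(s)\neq0$, of degree at most $n$ and with coefficients bounded by $e^n$.
\end{enumerate}
\end{defi}

Algebraic numbers satisfy (ii) by Liouville's inequality. In particular, every rational $s$ other than $1/2,1/3,\dots$ is tame. Almost every $s$ is tame as well. Indeed, there are at most $e^{4n^2}$ polynomials as in (ii). For a nonzero one, $\abs{f(s)}<e^{-5n^3}$ forces $s$ to be within $e^{-5n^2}$ of a root, so the Borel--Cantelli lemma applies.

\begin{defi}\label{def:Gamma}
Direct the edges of the infinite rooted $d$-ary tree away from the root. Run the protocol on it in continuous time, with every edge transmitting at rate $1/d$. Let $W_t$ be the state at time $t$, started from a unit mass at the root. We define
$$Z_q(t)=\bbE\sum_{z}W_t(z)^q,\qquad \Lambda(q)=\lim_{t\to\infty}\frac1t\log Z_q(t),\qquad \Gamma=\Gamma(s,r)=\max_{1\leq q\leq2}\frac{-\Lambda(q)}q,$$
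where the sum is over all sites.
\end{defi}

Lemma \ref{lem:tree} shows that these quantities are well defined and that $\Gamma>0$.

\subsection{Main theorems}

The first theorem bounds the rate from both sides. Its first part needs no expansion, and plays the role of the Alon--Boppana bound.

\begin{theorem}\label{thm:main}
Let $(G_p)$ be strongly connected $d$-regular networks satisfying Condition \ref{cond:sparse}.
\begin{enumerate}
\item[(a)] If $r=0$ or $s$ is tame, then $\limsup_{p}\gamma(G_p)\leq\Gamma(s,r)$.
\item[(b)] If Condition \ref{cond:exp} holds, then $\liminf_{p}\gamma(G_p)\geq\Gamma(s,r)$ for all $s$ and $r$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:random}
Let $G_p$ be the random $d$-regular network. If $r=0$ or $s$ is tame, then $\gamma(G_p)\to\Gamma(s,r)$ in probability.
\end{theorem}

On polynomial time scales no restriction on $s$ is needed.

\begin{theorem}\label{thm:finite}
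Assume Conditions \ref{cond:sparse} and \ref{cond:exp}, and let $s$ and $r$ be arbitrary. If $n_p/(p\log p)\to\infty$ and $n_p\leq p^{O(1)}$, then
$$-\frac p{n_p}\log\norm{M_{n_p}|_H}_1\to\Gamma(s,r)\quad\text{in probability.}$$
\end{theorem}

The last two theorems describe the limit.

\begin{theorem}\label{thm:explicit}
For $r=0$, the maximum defining $\Gamma$ is attained only at $q=2$, and
$$\Gamma(s,0)=s(1-s)\left(1-\frac1{ds+\sqrt{d^2s^2+d(1-2s)}}\right).$$
In particular, $\Gamma(1/2,0)=(d-1)/(4d)$.
\end{theorem}

\begin{theorem}\label{thm:drop}
On $(0,1)\times(0,1)$ the function $\Gamma$ is continuous, and $0<\Gamma(s,r)<(1-r)/d$. If $\Lambda_0$ denotes $\Lambda$ at $r=0$, then
$$\Gamma(s,0+):=\lim_{r\downarrow0}\Gamma(s,r)=\max_{1\leq q\leq2}\frac{\min\{-\Lambda_0(q),1/d\}}q.$$
If $\Gamma(s,0)\leq1/(2d)$, then $\Gamma(s,0+)=\Gamma(s,0)$. Otherwise $1/(2d)<\Gamma(s,0+)<\Gamma(s,0)$.
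\end{theorem}

For example, take $d=10$ and the tame packet size $s=2/5$. The limiting rate is about $0.211$ without drops, and it is below $0.1$ for every positive drop rate.

\section{Notes on the tree process}\label{sec:tree}

We use continuous time on finite networks too. Each edge has independent Poisson clocks for drops and for successes, with rates $r/d$ and
$$\mu=(1-r)/d.$$
Let $M(u,t)$ be the product of the matrices applied during $(u,t]$, and let $M(t)=M(0,t)$. The total rate is $p$, so the top exponent of $M(t)|_H$ is $-\gamma(G)$.

Given the clocks, $M(t)\delta_z$ is the law of a \emph{particle} started at $z$. When an out-edge of its real node transmits, the particle moves with probability $s$: to the buffer in case of a drop, and to the head of the edge otherwise. From a buffer it moves to the head at the next success. We call an arrival at a real node a \emph{hop}. After averaging over the clocks, the number of hops up to time $t$ is dominated by a Poisson variable of mean $t$. In particular, it exceeds $10t$ with probability at most $e^{-8t}$.

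A \emph{chain} of length $k$ is a directed walk with $k$ edges on which successes occur in increasing order of time. A particle can make $k$ hops only along a chain. By a first moment bound,
\begin{equation}\label{eq:chain}
\bbP(\text{a chain of length $k$ starts from a given node during a given interval of length }t)\leq t^k/k!.
\end{equation}

On the tree, let $Z_q^V(t)$ be the part of $Z_q(t)$ that comes from real nodes. Let $Z_q^E(t)$ be defined as $Z_q(t)$, but with the unit mass started in a buffer. Put $\bar Z_q=\max\{Z_q,Z_q^E\}$ if $r>0$, and $\bar Z_q=Z_q$ if $r=0$.

\begin{lemma}\label{lem:tree}
The limit $\Lambda(q)$ exists and is convex for $q\geq1$. We have $\Lambda(1)=0$, $\Lambda(2)<0$ and $\Lambda\geq-1$, and $\Lambda\geq-\mu$ if $r>0$. There are $c,C>0$ such that, for $q\in[1,2]$ and $t\geq0$,
\begin{equation}\label{eq:tree}
c(1+t)^{-2}e^{\Lambda(q)t}\leq Z_q^V(t)\leq e^{\Lambda(q)t},\qquad \bar Z_q(t)\leq Ce^{\Lambda(q)t}.
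\end{equation}
Consequently $\Lambda$ is continuous on $[1,2]$, the maximum defining $\Gamma$ is attained at some $q>1$, and $0<\Gamma<1$. If $r>0$, then $\Gamma<\mu$.
\end{lemma}

\begin{proof}
We start from
\begin{equation}\label{eq:CK}
W_{t+u}(y)=\sum_zM(t,t+u)_{yz}W_t(z).
\end{equation}
As $(\sum a_z)^q\geq\sum a_z^q$ for nonnegative numbers, $Z_q^V$ is supermultiplicative. Also $e^{-t}\leq Z_q^V(t)\leq1$. Hence $t^{-1}\log Z^V_q(t)$ converges to its supremum, which is at least $-1$.

With probability bounded below, the whole content of a given site is at a single real node one time unit later. So \eqref{eq:CK} gives $Z_q^V(t+1)\geq cZ_q(t)$. A single drop in the first time unit gives $Z_q(t+1)\geq crZ_q^E(t)$. Thus $\bar Z_q(t)\leq CZ_q^V(t+2)$. This proves the existence of $\Lambda$ and the upper bounds in \eqref{eq:tree}. For $r>0$ it also gives $\Lambda\geq-\mu$, because $Z_q^E(t)\geq e^{-\mu t}$. Convexity follows from Hölder's inequality, and $Z_1=1$.

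Let $k(z,y)$ be the number of hops from $z$ to $y$. For given $y$, each value is taken by at most two sites $z$. So Jensen's inequality gives $(\sum_za_z)^q\leq C\sum_z(1+k(z,y))^2a_z^q$ for $q\leq2$. Moreover,
$$\bbE\sum_y(1+k(z,y))^2M(u)_{yz}^q\leq C(1+u)^2\bar Z_q(u),$$
since the terms with $k(z,y)>10(1+u)$ contribute at most $Ce^{-u}\leq C\bar Z_q(u)$. With \eqref{eq:CK} this yields
\begin{equation}\label{eq:sub}
\bar Z_q(t+u)\leq C(1+u)^2\bar Z_q(t)\bar Z_q(u),\qquad\text{hence}\qquad e^{\Lambda(q)u}\leq C(1+u)^2\bar Z_q(u),
\end{equation}
where $C$ is an absolute constant. The lower bound in \eqref{eq:tree} follows.

Finally, $Z_2(t)$ is the probability that two particles, independent given the clocks, are at the same site at time $t$. Call them \emph{separated} if they do not lie on a common ray from the root. Separated particles never meet again. From any pair of positions they separate within one time unit with probability bounded below. To see this, bring the upper one to a real node, and move exactly one of them if they coincide. Then move the upper one along an edge that does not lead to the other. Hence $\Lambda(2)<0$.
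\end{proof}

Let $\phi(u)=\min\{1,u^2\}$, and write $\abs y$ for the depth of a real node of the tree. The variational formula enters through the next lemma, which reflects the identity $\phi(u)=\min_{0\leq q\leq2}u^q$ for $u>0$.

\begin{lemma}\label{lem:cramer}
For every $g>\Gamma$ and $K>0$ there are $T>0$ and an integer $R\geq1$ such that
$$\sum_{1\leq\abs y\leq R}\bbE\,\phi\big(e^{gT}W_T(y)\big)\geq KR.$$
\end{lemma}

\begin{proof}
Choose $\kappa>0$ with $-\Lambda(2)\geq2\kappa$ and $\Lambda(q)+qg\geq2\kappa$ on $[1,2]$. For large $t$ put $R_0=\lceil10t\rceil$. Let $\nu$ be the expected counting measure of the points $gt+\log W_t(y)$, where $\abs y\leq R_0$ and $W_t(y)>0$. Let $L(q)=\int e^{qu}\nu(du)$.

By \eqref{eq:tree} and the bound on hops, $\log L(q)=(\Lambda(q)+qg)t+O(\log t)$ uniformly on $[1,2]$. For $q\in[0,1]$, convexity of $\log L$ gives
$$\log L(q)\geq\log L(1)+(1-q)\log\frac{L(1)}{L(2)}=\big(qg-(1-q)\Lambda(2)\big)t+O(\log t).$$
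We can therefore fix $t$ such that $L\geq e^{\kappa t}>R_0+1$ on $[0,2]$.

Let $q$ minimize $L$ on $[0,2]$, and let $U_k$ be a sum of $k$ independent variables with law $e^{qu}\nu(du)/L(q)$. Their mean is zero if $0<q<2$, nonnegative if $q=0$, and nonpositive if $q=2$. In each case the law of large numbers gives
$$\int\phi(e^u)\,\nu^{*k}(du)=L(q)^k\,\bbE\min\{e^{-qU_k},e^{(2-q)U_k}\}\geq e^{\kappa tk-o(k)}.$$
The left side is the expected sum of $\phi\big(e^{gkt}\prod_{j=1}^kM((j-1)t,jt)_{y_jy_{j-1}}\big)$ over sequences of real nodes in which $y_0$ is the root and $y_j$ is at most $R_0$ levels below $y_{j-1}$. Each product is at most $W_{kt}(y_k)$, and at most $(R_0+1)^k$ sequences have the same endpoint. So $\sum_{\abs y\leq kR_0}\bbE\phi(e^{gkt}W_{kt}(y))$ grows exponentially in $k$. The root contributes at most $1$. Take $T=kt$ and $R=kR_0$ with $k$ large.
\end{proof}

\section{Bounds on the convergence rate}\label{sec:bounds}

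We shall use the following consequence of Condition \ref{cond:sparse}: for every $\ell$, a set of nodes of size bounded in $p$ meets all cycles of length at most $\ell$. Indeed, if there are $k\leq\sqrt p/\ell$ disjoint such cycles, then the condition with $\eta=1/(2\ell)$ gives $k\leq2K_\eta$. So we can take the nodes of a maximal disjoint family.

\subsection{Proof of Theorem \ref{thm:main}(b)}

In this subsection we assume both conditions. Fix $q\in(1,2]$ with $\Lambda(q)=-q\Gamma$, and numbers $-\Gamma<\alpha<\beta'<\beta$. Put $[x]=\norm x_q+\abs{\1^\top x}$. We shall choose two time horizons $T_0$ and $T$. Constants denoted by $C$ depend neither on them nor on $p$. The terms $o(1)$ tend to zero as $p\to\infty$ with the horizons fixed, uniformly in $x$.

\begin{lemma}\label{lem:mean}
Let $m(t)=\bbE M(t)$. Uniformly for $t$ in any bounded interval,
$$\norm{m(t)x}_q\leq Ce^{\alpha t}\norm x_q+o(1)[x].$$
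\end{lemma}

\begin{proof}
Write $x=x'+x''$, where $x'$ is constant on $V$ and constant on $E$, while $x''$ has zero sum on each. Both parts have norm at most $2\norm x_q$.

On vectors like $x'$, the matrix $m(t)$ acts as a two-state Markov chain with rates $sr$ and $\mu$, or as the identity if $r=0$. The stationary probability vector has $\ell^q$ norm $o(1)$. If $r>0$, the direction of zero sum is multiplied by $e^{-(sr+\mu)t}\leq e^{\alpha t}$. This deals with $x'$.

Let $J$ move the content of every buffer to the head of its edge. Let $J'$ split the content of every real node evenly among its outgoing buffers. The averaged particle chooses its edges uniformly, and independently of the times and types of its moves. Hence
$$m(t)=e^{-\mu t}I_E+\sum_{k\geq0}\big(a_k^1P^k+a_k^2J'P^k+a_k^3P^kJ+a_k^4J'P^kJ\big),$$
where each term acts on the appropriate block. For $r=0$ only the terms $a_k^1P^k$ are present. Each coefficient is the probability that a particle on the tree is at time $t$ in a certain level, which has $d^k$ or $d^{k+1}$ equally likely sites. By Jensen's inequality and \eqref{eq:tree}, it is at most $Cd^{k(1-1/q)}e^{-\Gamma t}$.

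We interpolate between Condition \ref{cond:exp} and the trivial bound in $\ell^1$, by the Riesz--Thorin theorem. For fixed $k$ and large $p$, this shows that $P^k$ has $\ell^q$ norm at most $C(k+1)^Bd^{-k(1-1/q)}$ on vectors of zero sum. We use this for $k\leq10t$. The remaining coefficients have sum $O(e^{-8t})$, and $\norm P_q\leq1$. So $\norm{m(t)x''}_q\leq C(1+t)^{B+1}e^{-\Gamma t}\norm x_q$.
\end{proof}

\begin{lemma}\label{lem:contract}
There is $T$ such that $\bbE\norm{M(T)x}_q\leq e^{\beta T}\norm x_q$ for all large $p$ and all $x\in H$.
\end{lemma}

\begin{proof}
\emph{Cutting the short cycles.} Given $T_0$, choose $\ell$ with $T_0^\ell/\ell!\leq e^{-T_0}$. Choose a set $E_0$ of edges, of size bounded in $p$, that meets all cycles of length at most $2\ell$. Modify the protocol by discarding whatever is delivered along an edge of $E_0$. We mark the modified objects by a prime, so that $0\leq M'\leq M$ entrywise.

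For its first $\ell$ hops, a modified particle moves in a subtree of the $d$-ary tree. By \eqref{eq:chain}, for every site $z$ and $t\leq T_0$,
\begin{equation}\label{eq:point}
\bbE\norm{M'(t)\delta_z}_q^q\leq\bar Z_q(t)+e^{-T_0}\leq Ce^{q\alpha t}.
\end{equation}

For $e=(i,j)$ write $e^+=j$ and $\rho_e(x)=x_e+sx_i$. Put $Qx=\mu\sum_{e\in E_0}\rho_e(x)\delta_{e^+}$. Then
$$m(t)-m'(t)=\int_0^tm'(t-u)Qm(u)\,du.$$
We have $\norm Q_q\leq C$. A vector $w$ in the range of $Q$ has at most $\abs{E_0}$ nonzero coordinates, and $\abs{m'(t)w}\leq m(t)\abs w$ coordinatewise. Applying Lemma \ref{lem:mean} to both factors in the integral gives
\begin{equation}\label{eq:meancut}
\norm{m'(t)x}_q\leq C(1+t)e^{\alpha t}\norm x_q+o(1)[x].
\end{equation}

\emph{The fluctuations.} Let $a$ run over the clocks, with modified matrices $A_a'$ and compensated counting processes $\tilde N_a$. Differentiating $u\mapsto M'(u,t)m'(u)x$ gives
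$$M'(t)x-m'(t)x=\sum_a\int_0^tM'(u,t)(A_a'-I)m'(u)x\,d\tilde N_a(u).$$
In reversed time this is a martingale integral. Since $q\leq2$, the Burkholder--Davis--Gundy inequality bounds the $q$th absolute moment of each coordinate by $C$ times the expected sum of the $q$th powers of its jump sizes. If $a$ belongs to $e=(i,j)$, then $(A'_a-I)v$ has at most three nonzero coordinates, each bounded by $\abs{v_i}+\abs{v_e}$. Summing over coordinates and using \eqref{eq:point}, we get
$$\bbE\norm{M'(t)x-m'(t)x}_q^q\leq C\int_0^te^{q\alpha(t-u)}\norm{m'(u)x}_q^q\,du.$$
Together with \eqref{eq:meancut}, this gives
\begin{equation}\label{eq:block}
\bbE\norm{M'(t)x}_q\leq C(1+t)^2e^{\alpha t}\norm x_q+o(1)[x],\qquad t\leq T_0.
\end{equation}

Now fix $T_0$ with $C(1+T_0)^2e^{\alpha T_0}\leq e^{\beta'T_0}$. Constants $C'$ may depend on $T_0$, but not on $T$ or $p$. Counting the discarded amounts gives
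$$\bbE\abs{\1^\top M'(t)x}\leq\abs{\1^\top x}+2\abs{E_0}\int_0^t\bbE\norm{M'(u)x}_q\,du,$$
so $\bbE\,[M'(t)x]\leq C'[x]$ for $t\leq T_0$. We may thus iterate \eqref{eq:block} a bounded number of times, with total error $o(1)[x]$. For any fixed $T$, large $p$ and $x\in H$, we obtain
\begin{equation}\label{eq:long}
\bbE\norm{M'(t)x}_q\leq C'e^{\beta't}\norm x_q,\qquad t\leq T.
\end{equation}

\emph{Restoring the cycles.} Let $N_e$ count the successes on $e$. Decomposing according to the first or the last hop along $E_0$ gives
$$M(t)x-M'(t)x=\sum_{e\in E_0}\int_0^t\rho_e(M'(u-)x)\,M(u,t)\delta_{e^+}\,dN_e(u)=\sum_{e\in E_0}\int_0^t\rho_e(M(u-)x)\,M'(u,t)\delta_{e^+}\,dN_e(u).$$
The clocks before and after $u$ are independent. By Lemma \ref{lem:mean}, the entries of $m(t)$ are at most $Ce^{\alpha t}$ for $t\leq T$ and large $p$. So the first expression and \eqref{eq:long} give $\bbE\abs{(M(t)x)_z}\leq C'(1+t)e^{\beta't}\norm x_q$ for every site $z$.

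The bound \eqref{eq:long} also holds for unit vectors, since $[\delta_z]=2$. The second expression now gives $\bbE\norm{M(T)x}_q\leq C'(1+T)^2e^{\beta'T}\norm x_q$. Take $T$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Since $H$ is invariant, Lemma \ref{lem:contract} gives $\bbE\norm{M(kT)x}_q\leq e^{\beta kT}\norm x_q$ for all $k$ and all $x\in H$. Applying this to a basis of $H$ shows that $\gamma(G_p)\geq-\beta$ for large $p$. Let $\beta\downarrow-\Gamma$.
\end{proof}

\subsection{Vectors that are spread out}

In this subsection the networks are strongly connected and satisfy Condition \ref{cond:sparse}, while $s$ and $r$ are arbitrary. Fix $g>\Gamma$, and put
$$\Phi(x)=\sum_{i\in V}\phi(x_i),\qquad N=p^{1/4}.$$
No single node contributes more than $1$ to $\Phi$. We show that the property $\Phi\geq N$ is stable under the protocol rescaled by $e^{gt}$.

\begin{lemma}\label{lem:growth}
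There are $\tau>0$ and an integer $C_0\geq0$ such that, for all large $p$ and all $x$,
$$\bbE\,\Phi\big(e^{g\tau}M(\tau)x\big)\geq8\min\{\Phi(x),N\}-C_0.$$
\end{lemma}

\begin{proof}
By scaling $x$ down we may assume $\Phi(x)\leq N$. Take $T,R$ from Lemma \ref{lem:cramer}, for a large $K$ that will depend only on $d,s,r$. Put $\tau=T+1$ and $b=e^{gT}$. Choose $\eps>0$ and $\ell>R$ such that
$$d^{R+1}b^2\eps^2\leq1,\qquad d^{R+1}T^\ell/\ell!\leq KR/(2d).$$
Call a node \emph{good} if its ball of radius $\ell$ induces a tree. The number of other nodes is bounded in $p$. Below, $O(1)$ denotes quantities bounded in $p$ and $x$.

\emph{Choice of sources.} Given an out-edge $f_i$ of a good node $i$, its \emph{cone} $V_i$ consists of the endpoints of the directed paths of length at most $R$ that start with $f_i$. We claim that there are a set $U$ of good nodes and edges $f_i$, $i\in U$, such that $\sum_{i\in U}\phi(x_i)\geq\Phi(x)/4-O(1)$ and one of the following holds:
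\begin{enumerate}
\item[(A)] $\abs{x_i}\leq\eps$ for all $i\in U$;
\item[(B)] every node lies in at most $R$ of the cones.
\end{enumerate}
Let $U_0=\{i\in V:\abs{x_i}>\eps\}$. If $U_0$ carries at most half of $\Phi(x)$, take the good nodes outside $U_0$, with any $f_i$. Then (A) holds.

Otherwise, note that $\abs{U_0}\leq\Phi(x)/\eps^2$, and that balls of radius $\ell$ have at most $n_\ell=(2d)^{\ell+1}$ nodes. For large $p$, the $\ell$-neighbourhood of $U_0$ thus has at most $\sqrt p$ nodes. Turn the subgraph induced on it into a forest by Condition \ref{cond:sparse}, with $\eta=\eps^2/(8n_\ell^2)$. Let $U$ consist of the nodes of $U_0$ whose balls contain no endpoint of a deleted edge. These nodes are good, and we have lost at most $2n_\ell(\eta n_\ell\abs{U_0}+K_\eta)\leq\Phi(x)/4+O(1)$ nodes.

Root each tree of the forest. As $d\geq2$, we can choose $f_i$ so that it does not lead to the parent of $i$. A directed path that starts with $f_i$ then keeps moving away from the root. So $y\in V_i$ implies that $i$ is one of the $R$ nearest ancestors of $y$, which gives (B).

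By greedy colouring we pass to a subset of $U$, still denoted by $U$, whose nodes are at mutual distance at least $4$. This reduces $\sum_{i\in U}\phi(x_i)$ by a factor of at most $(2d)^4$.

\emph{Independent switches.} For $i\in U$ choose an out-edge $e_i\neq f_i$. Call $i$ \emph{armed} if, during $(0,1]$, no other edge sharing an endpoint with $e_i$ transmits, and $e_i$ either does not transmit or transmits once and successfully. These events involve disjoint sets of edges, and each has probability at least $e^{-4}$. For armed $i$, let $\xi_i$ indicate that $e_i$ transmits.

Condition on the set of armed nodes, on all clocks after time $1$, and on the clocks of all edges other than the $e_i$ with $i$ armed. Then the $\xi_i$ are independent Bernoulli variables with parameter $\mu/(1+\mu)$. The three sites on which $S_{e_i}$ acts are touched by no other transmission in $(0,1]$. Hence
\begin{equation}\label{eq:linear}
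M(\tau)x=x'+\sum_{i\text{ armed}}\xi_i\,M(1,\tau)(S_{e_i}-I)x,
\end{equation}
where $x'$ is determined by the conditioning.

For all real numbers $a,a_i$ we have
\begin{equation}\label{eq:anti}
\bbE\,\phi\Big(a+\sum_i\xi_ia_i\Big)\geq c\min\Big\{1,\sum_ia_i^2\Big\},
\end{equation}
with $c>0$ depending only on $\mu$. Indeed, take an independent copy $\xi'$. The Paley--Zygmund inequality, applied to $(\sum(\xi_i-\xi_i')a_i)^2$, gives such a bound for this symmetrized sum. Then use $\phi(u-u')\leq2\phi(u)+2\phi(u')$.

\emph{Comparison with the tree.} Let $\mathcal E_i$ be the event that no chain of length $\ell$ starts from the head of $e_i$ during $(1,\tau]$. As $i$ is good, on this event nothing can reach $V_i$ from the buffer or the head of $e_i$. So for $y\in V_i$, the coefficient of $\xi_i$ in coordinate $y$ of \eqref{eq:linear} is $-sx_iM(1,\tau)_{yi}$. Here $M(1,\tau)_{yi}$ is at least the mass $W_{iy}$ carried along the short path from $i$ to $y$, which has the law of the corresponding coordinate of $W_T$.

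Put $u_{iy}=x_i^2b^2W_{iy}^2$ if $i$ is armed, $\mathcal E_i$ holds and $y\in V_i$. Put $u_{iy}=0$ otherwise. In case (A) we have $\sum_iu_{iy}\leq d^{R+1}b^2\eps^2\leq1$. In case (B) this sum has at most $R$ nonzero terms. In both cases, \eqref{eq:anti} and $e^{g\tau}\geq b$ give
$$\bbE\,\Phi\big(e^{g\tau}M(\tau)x\big)\geq cs^2\,\bbE\sum_y\min\Big\{1,\sum_iu_{iy}\Big\}\geq\frac{cs^2}R\sum_{i,y}\bbE\min\{1,u_{iy}\}.$$
Being armed is independent of the clocks after time $1$, and $\phi(uv)\geq\phi(u)\phi(v)$. By Lemma \ref{lem:cramer} and \eqref{eq:chain}, the right side is therefore at least
$$\frac{cs^2e^{-4}}R\sum_{i\in U}\phi(x_i)\Big(\frac{KR}d-d^{R+1}\frac{T^\ell}{\ell!}\Big)\geq c'K\Phi(x)-O(1),$$
where $c'>0$ depends only on $d,s,r$. Take $K=8/c'$.
\end{proof}

We write $p^{-\omega(1)}$ for a quantity that decays faster than every power of $p$.

\begin{lemma}\label{lem:persist}
Uniformly over $x$ with $\Phi(x)\geq N$, we have $\bbP\big(\Phi(e^{g\tau}M(\tau)x)<N\big)\leq p^{-\omega(1)}$.
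\end{lemma}

\begin{proof}
Let $k=\lceil\log p/\sqrt{\log\log p}\,\rceil$. Let $\tilde M$ be the part of $M(\tau)$ that comes from particle trajectories with fewer than $k$ hops. By \eqref{eq:chain}, $\bbP(\tilde M\neq M(\tau))\leq p\tau^k/k!=p^{-\omega(1)}$. As $\Phi\leq p$, Lemma \ref{lem:growth} shows that $\Psi=\Phi(e^{g\tau}\tilde Mx)$ has mean at least $4N$ for large $p$.

The term of $\Psi$ at a node $y$ lies in $[0,1]$, and depends only on clocks within distance $k$ of $y$. So the terms can be split into $\Delta=p^{o(1)}$ classes, each consisting of independent variables. Let $\Psi_j$ be the sums over the classes. As in \cite{J}, Hölder's inequality gives
$$\bbE e^{-\Psi/\Delta}\leq\prod_j\big(\bbE e^{-\Psi_j}\big)^{1/\Delta}\leq e^{-\bbE\Psi/(2\Delta)}\leq e^{-2N/\Delta}.$$
Hence $\bbP(\Psi<N)\leq e^{-N/\Delta}$.
\end{proof}

The next lemma shows that any nonzero vector has a polynomial chance of spreading out.

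\begin{lemma}\label{lem:recover}
There is an integer $C_1$ such that the following holds for large $p$ and every $x$ with $\norm x_1=1$. With probability at least $p^{-C_1}$, one of the times $t_k=1/p+k\tau\leq p$ satisfies $\Phi\big(p^2e^{gt_k}M(t_k)x\big)\geq N$.
\end{lemma}

\begin{proof}
After at most one success, some real coordinate has absolute value at least $\norm x_\infty/3$. Suppose that a proper nonempty set of real nodes has coordinates of absolute value at least $a$. By strong connectivity, some edge $e=(i,j)$ leaves this set. The values at $j$ after one and after two applications of $S_e$ differ by at least $s(1-s)a$. One of these two choices therefore adds $j$ to the set, with $a$ replaced by $s(1-s)^2a/2$.

Thus a bounded sequence of successes produces $C_0+1$ real coordinates of absolute value at least $c\norm x_\infty\geq p^{-2}$. With probability at least $p^{-O(1)}$, exactly this sequence occurs during $(0,1/p]$. Condition on this event.

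Put $\Phi_k=\Phi(p^2e^{gt_k}M(t_k)x)$, and let $\sigma$ be the first $k$ with $\Phi_k\geq N$. By Lemma \ref{lem:growth}, the process $2^{-k}(\Phi_k-C_0)$ stopped at $\sigma$ is a submartingale. Its initial value is at least $1$. For $n=\lceil\log_2(2N)\rceil$ we get $1\leq2^{-n}N+p\,\bbP(\sigma\leq n)$. So $\bbP(\sigma\leq n)\geq1/(2p)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Over an infinite time horizon, the exceptional event of Lemma \ref{lem:persist} cannot be ignored, so we must bound its cost. Fix distinct real nodes $i,j$, and let $x_0=\delta_i-\delta_j$ and $x_n=M_nx_0$. The following estimate is proved in Section \ref{sec:cancel}.

\begin{prop}\label{prop:cost}
Suppose that $r=0$ or $s$ is tame. Then $x_n\neq0$ for all $n$. Moreover, there is $C$ such that, for all large $p$, the variables $Y_n=\log(\norm{x_{n-1}}_1/\norm{x_n}_1)\geq0$ satisfy $\sup_n\bbE Y_n^2\leq p^C$.
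\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $X(t)=M(t)x_0$ and $Y(u,t)=\log(\norm{X(u)}_1/\norm{X(t)}_1)$. This quantity is nonnegative and additive over adjacent intervals. The transmission times are independent of the sequence $(A_n)$. Conditioning on these times and using Minkowski's inequality, we find an integer $C_2$ such that
\begin{equation}\label{eq:L2}
\big(\bbE Y(u,t)^2\big)^{1/2}\leq p^{C_2}(t-u)\qquad\text{whenever }t-u\geq1.
\end{equation}

Put $L_0=p^{C_1+2}$ and $L=p^{C_1+C_2+3}$, and fix $t\geq0$. Apply Lemma \ref{lem:recover} successively to $X(u)/\norm{X(u)}_1$ at the times $u=t+np$, $0\leq n<p^{C_1+1}$. All these attempts fail with probability at most $e^{-p}$.

Let $u$ be the starting time of the first successful attempt. From the stopping time at which it succeeds, apply Lemma \ref{lem:persist} at most $L/\tau+1$ times. Outside an event of total probability $p^{-\omega(1)}$, we reach a time $v\in[t+L,t+L+\tau]$ with
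$$\Phi\big(p^2e^{g(v-u)}X(v)/\norm{X(u)}_1\big)\geq N.$$
Since $\Phi(y)\geq1$ implies $\norm y_1\geq1$, it follows that
$$Y(t,t+L)\leq Y(t,t+L_0)+g(L+\tau)+2\log p.$$
On the exceptional event we use \eqref{eq:L2} and the Cauchy--Schwarz inequality. Uniformly in $t$, this gives
$$\bbE Y(t,t+L)\leq p^{C_2}L_0+g(L+\tau)+2\log p+p^{C_2}L\,p^{-\omega(1)}=(g+o(1))L.$$
Summing over consecutive intervals yields $\bbE\log\norm{M(nL)|_H}_1\geq-(g+o(1))nL$, uniformly in $n$. By the subadditive ergodic theorem, $\gamma(G_p)\leq g+o(1)$. Let $g\downarrow\Gamma$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:random} and \ref{thm:finite}}

\begin{proof}[Proof of Theorem \ref{thm:random}]
The probability of having no loops or parallel edges is bounded below for large $p$. So we may check the two conditions for unconditioned permutations.

By Bordenave and Collins \cite[Theorem 3]{BC}, the norm on $\1^\perp$ of a fixed polynomial in independent uniform permutation matrices converges in probability to its norm in the regular representation of the free group. By Haagerup's inequality \cite{H}, a function supported on words of length $k$ has norm in this representation at most $k+1$ times its $\ell^2$ norm. So, for each $k$, with probability tending to one,
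\begin{equation}\label{eq:BC}
\norm*{P^k-\tfrac1p\1\1^\top}_2\leq2(k+1)d^{-k/2}.
\end{equation}
For large $k$ this also implies strong connectivity.

The probability that some set of $v\leq\sqrt p$ nodes spans at least $(1+\eta)v$ edges is at most
$$\sum_{v\leq\sqrt p}(ep/v)^v\,2^{dv}(v/p)^{(1+\eta)v}\leq\sum_{v\geq1}\big(e2^dp^{-\eta/2}\big)^v\to0.$$
Outside this event, a connected subgraph with $v\leq\sqrt p$ nodes needs at most $\eta v+1$ deletions to become a tree. This is at most $2\eta v$ unless $v<1/\eta$. So any subgraph with $v\leq\sqrt p$ nodes needs at most $2\eta v$ deletions, plus the number of cycles of $G_p$ shorter than $1/\eta$. The latter number has bounded expectation.

Suppose that $\bbP(\abs{\gamma(G_p)-\Gamma}>\eps)\geq\eps$ along a subsequence. For each $j\geq1$ we can choose $K_{1/j}$ and $p_j\geq j$ as follows. For $p\geq p_j$, both \eqref{eq:BC} with $k=j$ and the property in Condition \ref{cond:sparse} with $\eta=1/j$ hold outside an event of probability $\eps2^{-j-1}$. For each $p$ in the subsequence, there is then a network with $\abs{\gamma-\Gamma}>\eps$ that has these properties for all $j$ with $p_j\leq p$. These networks contradict Theorem \ref{thm:main}.
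\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Condition \ref{cond:exp} implies strong connectivity for large $p$. The norm $\norm{M(t)|_H}_1$ is nonincreasing in $t$, and step $n_p$ occurs at time $(1+o(1))n_p/p$ in probability. So it suffices to treat deterministic times $t$ with $\log p\ll t\leq p^{O(1)}$.

Iterate Lemma \ref{lem:contract} for the vectors $\delta_z-\delta_{z'}$. This gives $\bbE\norm{M(t)|_H}_1\leq p^{O(1)}e^{\beta t}$ for every $\beta>-\Gamma$, and Markov's inequality gives one bound. For the other, take $x\in H$ with coordinates $\pm1$ on $2\lfloor p/2\rfloor$ real nodes and $0$ elsewhere. Iterating Lemma \ref{lem:persist} shows that, for every $g>\Gamma$, we have $\norm{M(t)x}_1\geq e^{-g(t+\tau)}$ with probability tending to one.
\end{proof}

\section{Deep cancellations are rare}\label{sec:cancel}

For $r=0$, Proposition \ref{prop:cost} is immediate, because $\norm{S_e^{-1}}_1=(1+s)/(1-s)$ on $\bbR^V$. For $r>0$, the matrix $S_e$ with $e=(i,j)$ annihilates $\delta_j-\delta_e$, and this can destroy the whole error.

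For instance, take two nodes joined in both directions, with $s=1/2$ and empty buffers. Applying $D_{(1,2)}$, $S_{(2,1)}$ and $S_{(1,2)}$ in this order maps the values $(a,b)$ to $(a+b)(1/4,3/4)$. So $\lambda_2=-\infty$ there.

From now on $r>0$ and $s$ is tame. The field $\bbQ(s)$ has a non-Archimedean absolute value with $\abs s_*<1$. If $s$ is transcendental, we take the one given by the order of vanishing at $0$. If $s$ is algebraic, we take a prime at which $1/s$ is not integral. Let $\norm\cdot_*$ be the associated maximum norm, and let
$$\mathcal C=\Big\{x\in\bbQ(s)^{V\cup E}:\max_{e\in E}\abs{x_e}_*<\max_{i\in V}\abs{x_i}_*\Big\}.$$
One step changes a vector $x\in\mathcal C$ by a vector of norm less than $\norm x_*$. So $\mathcal C$ is invariant. It does not contain $0$.

\begin{lemma}\label{lem:cone}
For large $p$, all $n$ and all $x\in\bbQ(s)^{V\cup E}$, we have $\bbP(M_nx\notin\mathcal C\cup\{0\})\leq2e^{-n/p^5}$.
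\end{lemma}

\begin{proof}
Let $Fx$ be the vector obtained by emptying every buffer into the head of its edge. A transmission along $(i,j)$, dropped or not, changes $Fx$ by $sx_i(\delta_j-\delta_i)$. So every product $B$ of steps satisfies
\begin{equation}\label{eq:ultra}
\norm{Bx}_*\leq\norm x_*,\qquad\norm{FBx-Fx}_*\leq\abs s_*\norm x_*.
\end{equation}
Call $B$ \emph{full} if it contains a success on every edge. In that case, the virtual coordinates of $Bx$ have absolute value at most $\abs s_*\norm x_*$. Hence for full $B$:
\begin{enumerate}
\item[(i)] if $\norm{Fx}_*>\abs s_*\norm x_*$, then $Bx\in\mathcal C$;
\item[(ii)] otherwise, $\norm{Bx}_*\leq\abs s_*\norm x_*$.
\end{enumerate}

Let $x\neq0$, normalized so that $\norm x_*=1$. If no real coordinate has absolute value $1$, then one success creates such a coordinate. So assume $\abs{x_i}_*=1$. If (i) applies, any full product takes $x$ into $\mathcal C$.

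Otherwise, take an out-edge $e$ of $i$ and put $x'=D_ex$. Then $\norm{x'}_*=1$, and $v=x'-x$ satisfies $\norm v_*=\norm{Fv}_*=\abs s_*$. So (ii) applies to both $x$ and $x'$. For any full $B$, \eqref{eq:ultra} gives $\norm{FBv}_*=\abs s_*$. Thus one of the vectors $y\in\{Bx,Bx'\}$ has $\norm{Fy}_*\geq\abs s_*\geq\norm y_*$. By (i), any second full product takes this $y$ into $\mathcal C$.

A product of $p^2$ random steps is full with probability tending to one. So for every $x\neq0$ there is a sequence of at most two steps, after which $2p^2$ random steps lead into $\mathcal C$ with probability at least $1/3$. Therefore $\mathcal C$ is entered within $2p^2+2$ steps with probability at least $c/p^2$. Since $\mathcal C\cup\{0\}$ is invariant, the lemma follows by iteration.
\end{proof}

It remains to turn an approximate cancellation over $\bbR$ into an exact one over $\bbQ(s)$.

\begin{proof}[Proof of Proposition \ref{prop:cost}]
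As $x_0\in\mathcal C$, all $x_n$ are nonzero. Let $\bar p=(d+1)p$ be the number of sites, and fix an integer $L\geq1$. Let $\mathcal R$ be the finite set of rows of products of at most $L+1$ steps.

The entries of these rows lie in $[0,1]$. They are values at $s$ of integer polynomials of degree at most $L+1$, whose coefficients have absolute sum at most $3^{L+1}$. A minor formed from such rows is thus the value of an integer polynomial of degree at most $\bar p(L+1)$, with coefficients bounded by $\bar p!\,3^{\bar p(L+1)}$. By tameness and Cramer's rule, there is $C$, independent of $p$ and $L$, such that $\Theta=\exp((pL)^C)$ has the following property. If a row of $\mathcal R$ lies in the span of a subset of $\mathcal R$, then it is a combination of members of that subset with coefficients of absolute sum at most $\Theta$.

Suppose that $n>L$, and condition on $v=x_{n-L-1}$. For $\rho\geq0$ let
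$$U_\rho=\operatorname{span}\{w\in\mathcal R:\abs{wv}\leq\rho\}.$$
Every $w\in\mathcal R\cap U_\rho$ satisfies $\abs{wv}\leq\Theta\rho$. The spaces $U_\rho$ are nested, so at most $\bar p+1$ of them are distinct. For each such space $U$, choose $v_U\in\bbQ(s)^{V\cup E}$ so that, for $w\in\mathcal R$, we have $wv_U=0$ exactly when $w\in U$. This is possible because $U$ is defined over the infinite field $\bbQ(s)$ and $\mathcal R$ is finite. The vectors $v_U$ depend only on $v$.

Put $B=A_{n-1}\cdots A_{n-L}$, and suppose that $\norm{Bv}_\infty>\Theta\norm{A_nBv}_\infty$. Take $U=U_\rho$ with $\rho=\norm{A_nBv}_\infty$. All rows of $A_nB$ lie in $U$, while some row of $B$ does not. So $A_nBv_U=0$ and $Bv_U\neq0$. By the invariance of $\mathcal C$, this forces $Bv_U\notin\mathcal C\cup\{0\}$. Since $B$ is independent of $v$, Lemma \ref{lem:cone} gives
$$\bbP\big(Y_n>(pL)^C+\log\bar p\big)\leq2(\bar p+1)e^{-L/p^5}.$$

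For $n\leq L$ this probability is zero, after increasing $C$ if necessary. Indeed, $\norm{x_{n-1}}_1\leq2$, and tameness bounds a nonzero coordinate of $x_n$ from below. So the estimate holds for all $n$ and $L$. Using it with $L=kp^5$, $k=1,2,\dots$, bounds $\bbE Y_n^2$ by a power of $p$.
\end{proof}

\section{Dependence on the packet size and the drop rate}\label{sec:param}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Let $\zeta$ be the unique solution in $(0,1)$ of $\zeta^2+2s\zeta(1-\zeta)=1/d$. Explicitly, $1/\zeta=ds+\sqrt{d^2s^2+d(1-2s)}$. Put
$$\Gamma_0=s(1-s)(1-\zeta),\qquad w=\frac1{d\zeta}=\zeta+2s(1-\zeta),\qquad v=\frac{\zeta+w}2=1-\frac{\Gamma_0}s.$$
Note that $w>\zeta$ and $v\geq\sqrt{\zeta w}>1/d$. For integer $q$, the quantity $Z_q(t)$ is the probability that $q$ particles, independent given the clocks, are all at one node. We write $\mathcal L$ for the generator of their joint motion.

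\emph{Two particles.} Let $h=\zeta^k$ if the particles are on a common ray at distance $k$, and $h=0$ if they are separated. At $k=0$ they split at rate $2s(1-s)$. At $k\geq1$ each moves at rate $s$, and the upper one follows the lower one with probability $1/d$. In the two cases $\mathcal Lh/h$ equals $2s(1-s)(\zeta-1)$ and $s(\zeta+w-2)$, and both are $-2\Gamma_0$.

The Doob transform by $h$ is a birth and death chain. From $k\geq1$ it moves up at rate $s\zeta$ and down at rate $sw$, so it is positive recurrent. Its probability of being at $0$ at time $t$ is $e^{2\Gamma_0t}Z_2(t)$. Hence $\Lambda(2)=-2\Gamma_0$.

\emph{Three particles.} If they are on a common ray, let $k$ be the distance from the upper to the middle one, and $l$ that from the middle to the lower one. Put $h=\zeta^k\theta^l$ in this case, and $h=0$ otherwise. For $\theta=\zeta$, the quantity $(\mathcal Lh/h+3\Gamma_0)/s$ takes the following values:
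\begin{align*}
k,l\geq1:&\quad(w-1)+(1/d-1)+(\zeta-1)+3(1-v)=1/d-v,\\
k=0,\ l\geq1:&\quad2(1-s)/d+sw-(2-s)+(\zeta-1)+3(1-v)=2(1-s)(1/d-v),\\
k\geq1,\ l=0:&\quad(w-1)+(2-s)(\zeta-1)+3(1-v)=0,\\
k=l=0:&\quad3(1-s)(\zeta-1)+3(1-v)=0.
\end{align*}
The first two values are negative, and they depend continuously on $\theta$. For general $\theta$, the last two become $2(1-s)(\theta-\zeta)$ and $3(1-s)^2(\theta-\zeta)$. So for $\theta$ slightly below $\zeta$, there is $\eps>0$ with $\mathcal Lh\leq-(3\Gamma_0+\eps)h$. As $h=1$ when the particles coincide, $\Lambda(3)<-3\Gamma_0$.

The convex function $\Lambda(q)+q\Gamma_0$ thus vanishes at $2$ and is negative at $3$. It is therefore positive on $[1,2)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:drop}]
The bounds on $\Gamma$ are in Lemma \ref{lem:tree}. For fixed $t$, the functions $Z_q(t)$, $Z_q^V(t)$ and $Z_q^E(t)$ are continuous in $(q,s,r)\in[1,2]\times(0,1)\times[0,1)$. Indeed, their truncations at a fixed depth are continuous, and the mass beyond that depth is uniformly small in expectation. For $r>0$, \eqref{eq:tree} and \eqref{eq:sub} give
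$$\Lambda(q)=\sup_{t>0}\frac1t\log Z_q^V(t)=\inf_{t>0}\frac1t\log\Big(C(1+t)^2\max\{Z_q(t),Z_q^E(t)\}\Big),$$
with an absolute constant $C$. So $\Lambda$ is both lower and upper semicontinuous in $(q,s,r)$ for $r>0$. Hence $\Gamma$ is continuous there.

Let $r\downarrow0$ and $q\to q_0$. The first formula and $\Lambda\geq-\mu$ give $\liminf\Lambda(q)\geq\max\{\Lambda_0(q_0),-1/d\}$. At $r=0$ we have
$$Z_q^E(t)=e^{-t/d}+\frac1d\int_0^te^{-u/d}Z_q(t-u)\,du,$$
which has exponential rate $\max\{\Lambda_0(q),-1/d\}$. So the second formula gives the matching upper bound. Thus $\Lambda\to\max\{\Lambda_0,-1/d\}$ uniformly on $[1,2]$, and the formula for $\Gamma(s,0+)$ follows.

In that formula, the value at $q=2$ is $\min\{\Gamma(s,0),1/(2d)\}$. By Theorem \ref{thm:explicit}, every $q<2$ gives a value below $\Gamma(s,0)$. This decides when $\Gamma(s,0+)=\Gamma(s,0)$. If $\Gamma(s,0)>1/(2d)$, then $-\Lambda_0(q)>1/d$ for $q$ slightly below $2$, and the value there is $1/(dq)>1/(2d)$.
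\end{proof}

\begin{remark}
For $r>0$, a given buffer is untouched up to time $t$ with probability $e^{-t/d}$. So $\bbE\norm{M(t)|_H}_2^2\geq e^{-t/d}/2$, and no second moment bound can certify a rate above $1/(2d)$. When $\Gamma(s,0)>1/(2d)$ and $r$ is small and positive, Theorems \ref{thm:main}(b) and \ref{thm:drop} show that such bounds are not asymptotically sharp on networks satisfying our two conditions.
\end{remark}

\section{Conclusion}\label{sec:concl}

On large random regular networks of fixed degree, and for tame packet sizes, the Lyapunov gap that governs push-sum with running sums is given by a variational formula on a tree. Without drops this holds for every packet size, and the formula is explicit. The limiting rate has the continuity property conjectured in \cite{GS}, but it can jump at drop rate zero.

We have not settled the conjectures of \cite{GS} for a fixed finite network. For $r>0$ and a packet size that is not tame, such as $s=1/2$, we have proved the lower bound on the rate and the statement on polynomial time scales. We do not know whether the matching upper bound holds for those packet sizes.

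\end{document}
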